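# Slow Growth, Fast Decline: The Direction of the Bidder Cycle Ranks First- and Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-price bidders must learn how much competition they face. Fujimoto, Ariu, and Abe showed that when bidders learn a single estimate of the number of rivals, variation in that number dissipates their payoff relative to the second-price auction. We ask what happens when they learn a *distribution* over this number by discounting past observations. The dissipation then disappears, and the payoff gap becomes a signed area that depends on the order in which market sizes occur. Consider a market that periodically grows and declines. If its decline is at least as slow as its growth, bidders of every value lose. If its decline is sufficiently faster, they all gain. The thresholds are explicit and sharp, and the result holds for every continuous value distribution and every learning rate. For arbitrary paths, we prove a tight $1/e$ bound on the gap per win. In random markets, memoryless resampling preserves equivalence exactly, whereas one-at-a-time entry and exit hurts slow learners.

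**KEYWORDS:** Auction, Revenue Equivalence, Learning in Games, Uncertain Number of Bidders, Geometric Phase

## 1 INTRODUCTION

With symmetric, independent, and private values, first-price and second-price auctions give the same expected payoff and revenue in equilibrium [12, 14]. The two formats nevertheless demand different knowledge. A second-price bidder reports her value, whereas a first-price bidder shades her bid according to the competition she expects. When competition changes, her expectation lags behind it, and the equivalence can fail.

### 1.1 Beliefs in a Time-Varying Environment

Fujimoto, Ariu, and Abe [4] studied this failure for bidders who adjust one real-valued estimate of the number of rivals by gradient ascent. For a class containing the power and exponential distributions, they decomposed the payoff gap into a total derivative and a negative term, called dissipation. Bidders therefore lose whatever the pattern of variation, and the sign of the revenue gap depends on the value distribution. A companion study of changing values links the sign to a correlation between parameters [5]. In neither study does the sign depend on the order in which the states occur.

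A bidder who is unsure of the number of rivals would more naturally hold a distribution over it. This is the classical static model [7, 11], which [4] mentions as an alternative without analyzing it. Does such a bidder still dissipate payoff when her belief lags? If not, what decides which auction she prefers?

### 1.2 Geometric Approach

We follow the curve traced by a bidder's bid and her perceived chance of winning. The payoff gap is the area this curve encloses, like the work done by a heat engine. Effects of this kind are called geometric phases [2], and one has been identified in stock trading [1].

The closest work in mechanism design concerns dashboards [8], where agents bid against a forecast such as an average of past allocation rules. That work constructs forecasts that keep the accumulated difference from truthful payments bounded. Our bidders in effect follow an exponentially weighted forecast with no such correction, and we determine the sign and the largest size of the difference. Another literature asks whether a strategic seller can extract more than the optimal static revenue from learning bidders [3, 10, 15]. We instead compare two fixed formats along a given path of the market.

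### 1.3 Our Contribution

- **We show that belief learning replaces dissipation by an area.** The identity is exact at every speed of change (Thm. 4.1). With two market sizes, equivalence holds along every path.
- **We rank the two auctions over market cycles.** The ranking is decided by the share of time spent in decline, with sharp thresholds, for all value distributions (Thm. 4.3). Running a cycle backward can reverse it. This is our main result.
- **We treat arbitrary and random paths.** The long-run gap per win is at most $1/e$ of the range of equilibrium bids, and this is tight (Thm. 4.6). Two natural random markets give equivalence and inequivalence, respectively (Thm. 4.7).

## 2 PRELIMINARY: STATIC ENVIRONMENT

### 2.1 Setting

Values are private and drawn independently from a distribution $F$ with finite mean. We assume that $F$ is continuous and strictly increasing on its support, an interval from $0$ to $x_{\mathrm M}\le\infty$. Throughout, $x\in(0,x_{\mathrm M})$.

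With $n$ bidders, each has $n-1$ rivals. The possible numbers of rivals, or *sizes*, are $1\le m_0<\dots<m_K$. Against $m_j$ rivals, a second-price bidder with value $x$ has winning probability and expected payoff

$$y_j=F(x)^{m_j},\qquad h_j=\int_0^xF(z)^{m_j}\,dz .$$

If the size is known, the first-price equilibrium bid is $b_j=x-h_j/y_j$. We have $y_0>\dots>y_K$ and $b_0<\dots<b_K$.

**Lemma 2.1 (Convexity).** *The points $(y_j,h_j)$ lie on the graph of a strictly convex function.*

*Proof.* Take $H(y)=\int_0^x y^{\log F(z)/\log F(x)}\,dz$. Then $h_j=H(y_j)$, and the exponent exceeds $1$ for $0<z<x$. □

### 2.2 Equilibrium with an Uncertain Number of Bidders

Suppose that every bidder assigns probability $\mu_j$ to size $m_j$. The symmetric first-price equilibrium is [7, 11]

$$b=x-\frac UQ,\qquad Q=\sum_j\mu_jy_j,\qquad U=\sum_j\mu_jh_j. \tag{1}$$

Here $Q$ is the perceived chance of winning. The bid is a weighted average of the $b_j$. It is strictly increasing in $x$, so both auctions choose the same winner even when $\mu$ is wrong.

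## 3 TIME-VARYING NUMBER OF BIDDERS

Let $n(t)=m_{j(t)}+1$ be piecewise constant, and write $y=y_{j(t)}$ and $h=h_{j(t)}$. As in [4], time is continuous and all bidders share one state of learning.

### 3.1 Learning of Beliefs

Bidders use Eq. (1), and their belief moves toward the size they have just observed:

$$\dot\mu=\eta\,a(t)\,(\mathbf e_{j(t)}-\mu). \tag{2}$$

Here $\eta>0$ is the learning rate, $\mathbf e_j$ is the point mass at $j$, and $\mu(0)$ has full support. The factor $a(t)$ is the probability of attending the current auction. We consider two cases.

- **Resident bidders:** $a(t)=1$. Every moment counts equally, as in the payoff criterion of [4].
- **Pooled bidders:** $a(t)=n(t)/N$. Participants are drawn from a pool of $N>m_K$ bidders, who earn and learn only when drawn.

Statements apply to both cases unless one is named. In the *learning time* $\tau=\eta\int_0^t a$, with derivatives denoted by primes, Eq. (2) gives

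$$Q'=y-Q,\qquad U'=h-U. \tag{3}$$

### 3.2 Calculation of Payoff and Revenue

The first-price payoff minus the second-price payoff, at value $x$ and on average over values, is

$$\Delta u(x,t)=a(t)\Big(y\frac UQ-h\Big),\qquad \Delta w(t)=\int\Delta u(x,t)\,dF(x).$$

The two auctions generate the same welfare. For pooled bidders, the revenue gap is therefore $\Delta R(t)=-N\Delta w(t)$.

Bars denote long-run time averages. Since $|\Delta u|\le x$, we have $\Delta\bar w=\int\Delta\bar u\,dF$ whenever $\Delta\bar u(x)$ exists for all $x$.

## 4 ANALYSIS OF LONG-RUN BEHAVIOR

### 4.1 Absence of Dissipation

**Theorem 4.1 (Area law).** *For every path and every value,*

$$\int_0^T\Delta u(x,t)\,dt=\frac1\eta\int Q\,db,$$

*where the right-hand integral follows the curve $(b,Q)$ over $[0,T]$.*

*Proof.* By Eqs. (1) and (3), $Qb'=UQ'/Q-U'=yU/Q-h$. Integrate using $d\tau=\eta a\,dt$. □

**Corollary 4.2 (Two sizes).** *If $K=1$, then $\Delta\bar u(x)=0$ for every path and every value.*

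*Proof.* Both $Q$ and $b$ are smooth functions of $\mu_1\in[0,1]$. The integral depends only on its endpoints and is bounded. □

**Remark on the learning rule:** The dissipation does not vanish merely because we replaced gradient ascent by discounting. For the distributions of [4], their Eq. (A51) has the form $\Delta w=(m^*-m)\kappa(m,m^*)$, where $m$ is the estimate, $m^*$ is the truth, and $\kappa$ strictly decreases in $m^*$. Under the discounting rule $\dot m=\eta(m^*-m)$, this gives $\Delta w<\kappa(m,m)\dot m/\eta$ whenever $m\ne m^*$. The right side is a total derivative, so a single estimate dissipates under this rule too.

### 4.2 Long-Run Inequivalence in Periodic Markets

With three or more sizes, the curve can enclose an area.

**Definition 1 (Market cycle).** *Let $K\ge2$. A market cycle is a path of period $P$ that runs through*

$$m_0,\ m_1,\dots,m_{K-1},\ m_K,\ m_{K-1},\dots,m_1$$

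*and repeats. It spends positive time at $m_0$ and at $m_K$. For $0<j<K$, it spends time $g_j\ge0$ at $m_j$ during growth and $d_j\ge0$ during decline, with $g_j+d_j>0$. Its decline shares are $\rho_j=d_j/(g_j+d_j)$.*

Gradual growth followed by a crash has $\rho_j=0$. A time-symmetric cycle has $\rho_j=1/2$. A surge followed by gradual decline has $\rho_j=1$.

Define

$$\omega(\ell)=\frac1\ell-\frac1{e^\ell-1},\qquad L(x)=(m_K-m_0)\log\frac1{F(x)}.$$

The number $\omega(\ell)$ is the mean of the density proportional to $e^{-\ell r}$ on $[0,1]$. It therefore decreases strictly from $\omega(0+)=1/2$ to $\omega(\infty)=0$.

The following theorem determines the sign of the area (see Appendix A.1 for the full proof).

**Theorem 4.3 (Ranking by decline shares).** *Consider a market cycle, with any $F$ and any $\eta$.*

1. *If $\rho_j\ge1/2$ for all $j$, then $\Delta\bar u(x)<0$ for every $x$.*
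2. *If $\rho_j\le\omega(\min\{\eta P,L(x)\})$ for all $j$, then $\Delta\bar u(x)>0$.*

*Proof sketch.* By Lem. 2.1, the area is a positive combination of one quantity for each intermediate size. At the largest or smallest of these, a first-order condition compares two averages of $\log Q$. One has weights set by $\rho_j$, and the other has weights set by $\omega$. This comparison fixes the sign of the extreme quantity, and hence of all of them. □

**Corollary 4.4 (Payoff and revenue).** *For every $F$ and $\eta$, the following signs hold.*

| Decline shares | Payoff gap $\Delta\bar w$ | Revenue gap $\Delta\bar R$ (pooled bidders) |
|---|---|---|
| all $\rho_j\ge1/2$ | negative | positive |
| all $\rho_j\le\omega(\eta P)$ | positive | negative |

*Proof.* Integrate Thm. 4.3 over $x$ and use $\Delta R=-N\Delta w$. □

**Remark on the corollary:** Reversing time replaces $\rho_j$ by $1-\rho_j$, which sends every cycle in the second row to the first. Two markets with identical values and identical frequencies of each size can thus rank the auctions in opposite ways. Gradual growth followed by a crash belongs to the second row at every learning rate. If the period equals the memory $1/\eta$, shares up to $\omega(1)\approx0.418$ suffice.

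The threshold $1/2$ cannot be lowered, because $\omega(\eta P)\to1/2$ as $\eta\to0$. The other two thresholds are also sharp (see Appendix A.2).

**Proposition 4.5 (Sharpness).** *Fix $F$, $\eta$, the sizes, and $\rho\in[0,1]$, and consider cycles with all $\rho_j=\rho$. If $\rho>\omega(L(x))$, some such cycle has $\Delta\bar u(x)<0$. For resident bidders, if $\rho>\omega(\eta P)$, some such cycle of period $P$ has $\Delta\bar u(x)<0$ for all small $x$.*

### 4.3 Size of the Gap

Let $\delta(x)=b_K-b_0$ be the range of equilibrium bids. Let $W(x,T)=\int_0^Tay\,dt$ be the expected number of wins at value $x$. At a single moment, the gap per win can approach $\delta(x)$. No path can sustain more than a fraction $1/e$ of this (see Appendix A.3).

**Theorem 4.6 (Tight bound).** *For every path,*

$$\Big|\int_0^T\Delta u(x,t)\,dt\Big|\le\frac{\delta(x)}e\Big(W(x,T)+\frac1\eta\Big).$$

*The coefficient $1/e$ of $\delta W$ is optimal for both gains and losses, even with uniform values and three sizes.*

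*Proof sketch.* Rescale the bid to $z\in[0,1]$ and use the potential $Q\,(z\log z+1/e)$. Cycles with decline share $0$ or $1$ approach the bound. □

Since $\delta(x)\le x$, the long-run revenue gap for pooled bidders is at most $1/e$ of welfare in absolute value. The constant is $\max_p p\log(1/p)$, which also governs averages of Hardy–Littlewood type [6] and a prophet inequality for martingales [9].

### 4.4 Random Markets

Finally, let $j(t)$ be an irreducible continuous-time Markov chain. Both chains below are time-reversible, yet they behave differently (see Appendix A.4).

**Theorem 4.7 (Random number of bidders).** *For resident bidders and any $F$ and $x$, the following hold almost surely.*

1. *If the size is redrawn independently from a fixed distribution at the times of a Poisson process, then $\Delta\bar u(x)=0$ for every $\eta$.*
2. *If $K\ge2$ and the chain jumps only between adjacent sizes, then $\Delta\bar u(x)=-c\,\eta^2+O(\eta^{5/2})$ as $\eta\to0$, for some $c>0$ depending on $F$, $x$, and the chain.*

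*Proof sketch.* In the first case the belief has a Dirichlet law and is calibrated. In the second, reversibility removes the first-order term, and Lem. 2.1 fixes the sign of the next. □

## 5 EXAMPLE: UNIFORM DISTRIBUTION

Let $F(x)=x$, and let every stay be long enough for the belief to settle. A transition from $m_i$ to $m_j$ moves $(Q,U)$ along a segment, so in the limit

$$\int Q\,db=(h_iy_j-h_jy_i)\,\frac{\log(y_i/y_j)}{y_i-y_j}.$$

Integrating over $x$, a transition from $n$ to $n'>n$ bidders yields a gain of $I(n,n')/\eta$, where

$$I(n,n')=\frac{(n'-n)^2}{nn'}\sum_{k\ge0}\frac1{(n'+1+k(n'-n))^2}.$$

The reverse transition loses the same amount. The cycle $2\to3\to4\to2$ therefore gains

$$\frac{I(2,3)+I(3,4)-I(2,4)}\eta=\frac{121-12\pi^2}{576\,\eta}>0$$

per period, and $4\to3\to2\to4$ loses the same amount. Bidders underpay while the market grows and overpay while it declines. A change made in two steps transfers more than the same change made in one.

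## 6 CONCLUSION

When bidders learn a distribution over the number of rivals, lagging behind the market does not by itself cost them payoff (Thm. 4.1). Over a cycle, the preferred auction depends on the relative speed of growth and decline (Thm. 4.3), and along any path the gap obeys a tight bound (Thm. 4.6). Our analysis assumes a common belief, and its revenue statements concern pooled bidders. For one-at-a-time entry and exit, we proved a loss only under slow learning. Whether it holds at every learning rate remains open.

# Appendix

## A PROOFS

### A.1 Proof of Thm. 4.3

We measure all durations in learning time. This multiplies $g_j$ and $d_j$ by the same factor, so $\rho_j$ is unchanged, and the period becomes at most $\eta P$. Every solution of Eq. (3) converges exponentially to the unique periodic solution, and $Q\ge y_K>0$. We may therefore use the periodic solution. By Thm. 4.1,

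$$\Delta\bar u(x)=\frac G{\eta P},\qquad G=\oint Q\,db=\oint U\,d\log Q .$$

**Step 1: Decomposition by size.** Define the periodic $C^1$ function

$$V(\tau)=\int_0^\infty e^{-r}\log Q(\tau+r)\,dr,\qquad\text{so that}\quad V'=V-\log Q .$$

Integrating by parts twice,

$$G=-\oint U'(V-V')\,d\tau=\oint(U+U')V'\,d\tau=\oint h\,dV .$$

The same calculation with $(y,Q)$ in place of $(h,U)$ gives $\oint y\,dV=\oint Q\,d\log Q=0$. Hence

$$\Gamma(\theta)=\oint(y-\theta)_+\,dV$$

vanishes outside $(y_K,y_0)$. It is continuous and piecewise linear, with kinks only at the $y_j$.

By Lem. 2.1, $h$ equals an affine function of $y$ plus $\sum_{0<j<K}c_j(y-y_j)_+$, with all $c_j>0$. Thus

$$G=\sum_{0<j<K}c_j\,\Gamma(y_j). \tag{4}$$

**Step 2: A family of arcs.** Fix $0<j<K$. The times with $y>y_j$ form one arc $[\alpha,\beta]$ of the cycle. It is preceded by the stay of length $d_j$ at $m_j$ and followed by the stay of length $g_j$. For $s\in[0,1]$, put

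$$\alpha_s=\alpha-sd_j,\quad \beta_s=\beta+sg_j,\quad Q_-=Q(\alpha_s),\quad Q_+=Q(\beta_s),$$

$$\ell_j(s)=\log(Q_+/Q_-),\qquad D(s)=V(\beta_s)-V(\alpha_s).$$

The one-sided derivatives of $\Gamma$ at $y_j$ are

$$\Gamma'(y_j+)=-D(0),\qquad \Gamma'(y_j-)=-D(1). \tag{5}$$

We claim that

$$0<\ell_j(s)<\min\{\eta P,L(x)\}. \tag{6}$$

Solving Eq. (3) on $[\alpha_s,\beta_s]$ and on its complement gives

$$Q_+=\lambda_1Q_-+(1-\lambda_1)Y_1,\qquad Q_-=\lambda_2Q_++(1-\lambda_2)Y_2,$$

where $\lambda_1,\lambda_2\in(e^{-\eta P},1)$ and $Y_1>y_j>Y_2$ are weighted averages of $y$. Therefore

$$Q_+-Q_-=\frac{(1-\lambda_1)(1-\lambda_2)}{1-\lambda_1\lambda_2}(Y_1-Y_2)>0 .$$

The upper bounds in Eq. (6) follow from $Q_->\lambda_2Q_+$ and from $y_K<Q<y_0$.

**Step 3: An identity at the zeros of $D$.** Let $\Lambda$ be an antiderivative of $\log$. Then

$$\big[(Q-y_j)V-\Lambda(Q)\big]'=Q'(V-\log Q)+(Q-y_j)V'=(y-y_j)V'.$$

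Suppose that $D(s)=0$, and write $v=V(\alpha_s)=V(\beta_s)$ and $\ell=\ell_j(s)$. Integrating over $[\alpha_s,\beta_s]$ gives

$$\frac{\Gamma(y_j)}{Q_+-Q_-}=v-\frac1{Q_+-Q_-}\int_{Q_-}^{Q_+}\log q\,dq=v-\log Q_++\ell\,\omega(\ell).$$

Differentiating $D$ in $s$ gives

$$\frac{D'(s)}{g_j+d_j}=(1-\rho_j)(v-\log Q_+)+\rho_j(v-\log Q_-)=v-\log Q_++\ell\rho_j .$$

Consequently, at every zero of $D$,

$$\frac{\Gamma(y_j)}{Q_+-Q_-}=\frac{D'(s)}{g_j+d_j}+\ell\,\big(\omega(\ell)-\rho_j\big). \tag{7}$$

**Step 4: Maximum principle.** We prove the following statement.

> $(\ast)$ If $\omega(\ell_j(s))-\rho_j$ has the same strict sign for all $j$ and $s$, then $G$ has that sign.

Suppose that the sign is negative but that $\max_{0<j<K}\Gamma(y_j)\ge0$, attained at $j$. Then $y_j$ is a global maximum of $\Gamma$, so Eq. (5) gives $D(0)\ge0\ge D(1)$.

There is then an $s$ with $D(s)=0$ and $D'(s)\le0$. Indeed, if $s=0$ does not qualify, then $D$ is positive just after $0$, and its first subsequent zero qualifies. At this $s$, Eq. (7) gives $\Gamma(y_j)<0$, a contradiction. Hence $\Gamma(y_j)<0$ for all $0<j<K$, and $G<0$ by Eq. (4). For the positive sign, apply the same argument to $-\Gamma$ and $-D$.

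Finally, Eq. (6) gives $\omega(\min\{\eta P,L(x)\})<\omega(\ell_j(s))<1/2$. Both parts of the theorem follow from $(\ast)$. □

### A.2 Proof of Prop. 4.5

For the first claim, let the stays at $m_0$ and $m_K$ become long and all other stays become short. Since $|Q'|\le1$, we have $Q_+\to y_0$ and $Q_-\to y_K$ uniformly in $j$ and $s$. Thus $\ell_j(s)\to L(x)$, and eventually $(\ast)$ gives a loss.

For the second claim, let the cycle spend learning time $\varepsilon$ in total away from $m_K$, where $\omega(\eta P-\varepsilon)<\rho$. As $x\to0$, $Q/y_0$ converges uniformly to the periodic weight $\mu_0>0$. This weight decays at unit rate outside $[\alpha_s,\beta_s]$. Hence, uniformly in $j$ and $s$,

$$\ell_j(s)\to\eta P-(\beta_s-\alpha_s)\ge\eta P-\varepsilon,$$

and $(\ast)$ again gives a loss. □

### A.3 Proof of Thm. 4.6

**The bound.** Put $z=(b-b_0)/\delta\in(0,1)$ and $z^*=(b_{j(t)}-b_0)/\delta\in[0,1]$. Then

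$$\Delta u=a\,\delta\,y\,(z^*-z),\qquad Qz'=y\,(z^*-z).$$

Let $\Phi(z)=z\log z+1/e$, which lies in $[0,1/e]$. By Eq. (3),

$$(Q\Phi(z))'=y\Big(\frac1e+z^*-z+z^*\log z\Big)-Q\Phi(z)\le y\Big(\frac1e+z^*-z\Big).$$

Since $0\le Q\Phi\le1/e$, integration gives

$$\int y\,(z^*-z)\,d\tau\ge-\frac1e\Big(\int y\,d\tau+1\Big).$$

The pair $(1-z,1-z^*)$ obeys the same differential equation, which gives the matching upper bound. Multiplying by $\delta/\eta$ proves the inequality.

**Tightness.** Take uniform values, sizes $(1,k,k^3)$, and $x=e^{-1/k^2}$. As $k\to\infty$, the three values of $y$ tend to $(1,1,0)$, and those of $z^*$ tend to $(0,1,1)$.

Visit $m_0,m_1,m_2$ periodically for learning times $\varepsilon/e$, $\varepsilon-\varepsilon/e$, and $S$. The periodic belief has full support and does not depend on $k$. Let $k\to\infty$ and then $S\to\infty$, so that each period begins with belief $\mathbf e_2$. In this limit, the third stay produces no wins, and $z^*-z=0$ during the first. During the second,

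$$z^*-z=\frac{\mu_0}{\mu_0+\mu_1}=\frac{e^{\varepsilon/e}-1}{e^\tau-1}.$$

By bounded convergence, the long-run gap divided by $\delta W$ tends to

$$\frac1\varepsilon\int_{\varepsilon/e}^{\varepsilon}\frac{e^{\varepsilon/e}-1}{e^\tau-1}\,d\tau,$$

which tends to $1/e$ as $\varepsilon\to0$. Exchanging $m_0$ and $m_1$ in the schedule gives $-1/e$. □

### A.4 Proof of Thm. 4.7

The initial belief is forgotten exponentially, and the stationary belief is a function of the past of an ergodic chain. Thus $\Delta\bar u(x)=\mathbb E[yU/Q-h]$ almost surely, with the expectation taken in stationarity. Let $p$ be the stationary law of the chain.

**Part 1.** Let $\nu\eta$ be the redrawing rate and $J$ the current state. Splitting the past at the last redraw gives

$$\mu=\zeta\,\mathbf e_J+(1-\zeta)\,\tilde\mu,$$

where $\zeta\sim\mathrm{Beta}(1,\nu)$, $J\sim p$, and $\tilde\mu\sim\mu$ are independent. Sethuraman [13] shows that this equation forces $\mu\sim\mathrm{Dirichlet}(\nu p)$, and that $\mu$ given $J=j$ is $\mathrm{Dirichlet}(\nu p+\mathbf e_j)$. The latter density is $\mu_j/p_j$ times the former. Hence $\Pr(J=j\mid\mu)=\mu_j$, so $\mathbb E[y\mid\mu]=Q$ and $\mathbb E[h\mid\mu]=U$. The gap is zero.

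**Part 2: Expansion.** Stationarity of $U$ and $U\log Q$, together with Eq. (3), gives

$$\Delta\bar u(x)=-\mathbb E[(h-U)\log Q]. \tag{8}$$

Write $\langle\cdot\rangle$ for the mean under $p$, and put

$$\tilde y=y-\langle y\rangle,\quad \tilde h=h-\langle h\rangle,\quad q=Q-\langle y\rangle,\quad M_k=\mathbb E[(h-U)q^k].$$

The generator $\mathcal L$ is self-adjoint with respect to $p$, so the chain run backward has the same law. Let $\mathcal R_i=(i-\mathcal L/\eta)^{-1}$. Both $q$ and $U-\langle h\rangle$ are integrals over the past with weight $e^{-r}$. Expanding their products and ordering the integration times gives

$$M_k=k!\Big(B_{k,0}-\frac1{k+1}\sum_{i=0}^kB_{k,i}\Big),\qquad B_{k,i}=\langle f_0\mathcal R_kf_1\mathcal R_{k-1}\cdots\mathcal R_1f_k\rangle .$$

Here $f_i=\tilde h$, every other factor is $\tilde y$, and each operator acts on everything to its right.

Let $Z$ be the inverse of $-\mathcal L$ on centered functions, extended by zero on constants. Then $\mathcal R_if=\langle f\rangle/i+\mathcal E_if$ with $\mathcal E_i=\eta Z+O(\eta^2)$. In the resulting expansion of $B_{k,i}$, a term vanishes unless each centered factor is adjacent to some $\mathcal E$. Therefore $B_{k,i}=O(\eta^{\lceil(k+1)/2\rceil})$, and likewise $\mathbb E q^6=O(\eta^3)$. We obtain the following.

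- $M_0=0$, and $M_1=0$ by self-adjointness.
- $M_2=\frac23\eta^2\Sigma+O(\eta^3)$, where $A=Z\tilde y$, $C=Z\tilde h$, and $\Sigma=\langle\tilde yAC-\tilde hA^2\rangle$.
- $M_3=O(\eta^3)$, because every $B_{3,i}$ has the same leading term $\frac12\eta^2\langle\tilde hZ\tilde y\rangle\langle\tilde yZ\tilde y\rangle$.
- $M_4=O(\eta^3)$, and $\mathbb E|q|^5=O(\eta^{5/2})$.

Since $Q\ge y_K>0$, Taylor's theorem applied to Eq. (8) gives

$$\Delta\bar u(x)=\frac{\eta^2\,\Sigma}{3\langle y\rangle^2}+O(\eta^{5/2}).$$

**Part 2: Sign of $\Sigma$.** Let $\gamma_i>0$ be the stationary rate of jumps from $i-1$ to $i$, and put $\nabla_if=f_{i-1}-f_i$. Then $-\langle f\mathcal Lg\rangle=\sum_i\gamma_i\nabla_if\,\nabla_ig$. Taking $f$ to be the indicator of $\{j<i\}$ gives

$$\gamma_i\nabla_iA=\sum_{j<i}p_j\tilde y_j>0,\qquad \gamma_i\nabla_iC=\sum_{j<i}p_j\tilde h_j .$$

Thus $r_i=\nabla_iC/\nabla_iA$ is the slope between the $p$-barycenters of $\{(y_j,h_j):j<i\}$ and $\{(y_j,h_j):j\ge i\}$.

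For $0<i<K$, consider the chord joining the barycenters for $j<i$ and $j>i$. By Lem. 2.1 and Jensen's inequality, $(y_i,h_i)$ lies strictly below it. Merging this point into the left endpoint raises the slope, and merging it into the right endpoint lowers the slope. Hence $r_i>r_{i+1}$.

The points $(A_j,C_j)$ therefore form a strictly convex polygonal graph. For each $i$, we have $C_j-r_iA_j\ge C_i-r_iA_i$ for all $j$, strictly for some $j$ because $K\ge2$. Averaging and using $\langle A\rangle=\langle C\rangle=0$ gives $C_i-r_iA_i<0$. Finally,

$$\Sigma=\sum_i\gamma_i\big[\nabla_i(AC)\nabla_iA-\nabla_i(A^2)\nabla_iC\big]=\sum_i\gamma_i(\nabla_iA)^2\,(C_i-r_iA_i)<0 .\qquad\square$$
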